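\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rew}{\mathrm{(R)}}
\newcommand{\duel}{\mathrm{(D)}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\deco}{\textsc{DecoFusion}\xspace}

\title{A Short Regret Proof for Fusing Reward and Dueling Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

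\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Wang et al.\ (2025), the regret bound of \deco for stochastic bandits with both reward and dueling feedback. The original proof imports five lemmas from the analyses of two other algorithms. Ours uses (1) two elementary estimates for a Bernoulli sequence, and (2) a count of the rounds in which an inaccurate estimate can affect the algorithm. It covers the unmodified algorithm for every regret weight $\alpha\in[0,1)$ and halves the dueling part of the leading constant. At $\alpha=1$, where the bound makes sense only as a limit, the claimed constant regret is false. We give a counterexample and a one-line repair.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Ingredients of the regret proof for \deco}
\label{tab:compare}
\small
\begin{tabular}{lll}
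\toprule
\textbf{Task} & \textbf{Imported by \citet{wang2025}} & \textbf{Proved here by}\\
\midrule
Reward leader is optimal & Lemmas 16, 17 for DMED & pigeonhole (Step 2)\\
Dueling leader is optimal & Lemma 5 for RMED1 & one favorable run (Step 3)\\
Exploration is logarithmic & Lemma 15 for DMED, Lemma 6 for RMED1 & Wald's identity (Step 4)\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize DMED: \citet{honda2010}. RMED1: \citet{komiyama2015}.}
\end{table}

\emph{Reward feedback} scores one option, and \emph{dueling feedback} says which of two options is preferred. A recommender or a language-model trainer can often collect both. \citet{wang2025} modeled this by the dueling-reward multi-armed bandit, in which the learner pulls one arm and duels one pair per round, and the two regrets receive weights $\alpha$ and $1-\alpha$. Their main theorem says that their algorithm \deco pays, for each suboptimal arm and up to a constant factor, only the cheaper of two exploration costs. Appendix~\ref{app:related} discusses related works and the origins of our tools.

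The only proof we know is the original one. It delegates its probabilistic work to five lemmas about the algorithms DMED and RMED1 (Table~\ref{tab:compare}). A reader must absorb both analyses and then adapt them to an algorithm in which the two interact. This raises the question we address:

\emph{Is there a direct and elementary proof of the regret bound of \deco, and for which weights $\alpha$ does the bound hold?}

\textbf{Technical challenges.} \deco tests each arm once by rewards and once by duels, and each test uses only the arms that passed the other. A wrong estimate can therefore damage one test while the other prevents its correction. This cannot happen in DMED or RMED1, so their lemmas do not transfer automatically.

\subsection{Contributions}

We prove the regret bound for all $\alpha\in[0,1)$, with a smaller leading constant (Theorem~\ref{thm:main} and Corollary~\ref{cor:source}). The complete proof is Appendix~\ref{app:proof}. It uses no result from the bandit literature, and all of its concentration estimates lie in one short lemma that does not mention the algorithm.

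We then settle the remaining weight $\alpha=1$. \citet{wang2025} claim that the regret is then bounded in the horizon. This fails on some three-arm instances, but holds once the reward test is switched off (Proposition~\ref{prop:one}).

\section{Model Formulation}

We use the model of \citet{wang2025}. The arms form the set $\cK=\{1,\dots,K\}$, with $K\ge2$. Pulling arm $k$ returns a Bernoulli reward of mean $\mu_k$, where $1>\mu_1>\dots>\mu_K>0$. Arm $k$ wins a duel against $\ell$ with probability $\nu_{k,\ell}=1-\nu_{\ell,k}\in(0,1)$, and $\nu_{k,\ell}>\frac12$ for $k<\ell$. All outcomes are independent. In round $t$ the learner pulls an arm $k_t$ and duels a pair $(k_{1,t},k_{2,t})$.

At the \emph{start} of round $t$, arm $k$ has $N_{k,t}$ pulls and empirical mean $\hat\mu_{k,t}$. It has $M_{k,\ell,t}$ duels against $\ell$, of which it won a fraction $\hat\nu_{k,\ell,t}$. We write $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\in[0,\infty]$. This divergence decreases when either argument moves toward the other.

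\textbf{Regret objective.} With gaps $\Delta_k^{\rew}=\mu_1-\mu_k$ and $\Delta_k^{\duel}=\nu_{1,k}-\frac12$, the regret is
\[
R_T=\sum_{t=1}^T\Big(\alpha\,\Delta^{\rew}_{k_t}+(1-\alpha)\,\frac{\Delta^{\duel}_{k_{1,t}}+\Delta^{\duel}_{k_{2,t}}}{2}\Big).
\]
Each round contributes at most $1$.

\section{\deco: Bounding the Regret via Counting Rounds}

We outline the argument in Section~\ref{sec:ideas}, recall the algorithm in Section~\ref{sec:alg}, and state the results in Section~\ref{sec:results}.

\subsection{High-Level Ideas}\label{sec:ideas}

\textbf{Dirty rounds.} Draw all outcomes in advance. After a random number of samples with finite mean, each estimate stays accurate forever; we then call it \emph{settled}. Roughly, a round is \emph{dirty} if it is early, samples an unsettled estimate, or schedules an unsettled arm. Sampling uses up the unsettled period, so the expected number of dirty rounds is finite.

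\textbf{Frozen errors.} During a stretch without dirty rounds, every relevant estimate is either accurate or frozen. This makes it easy to show that the optimal arm leads both tests outside a set of rounds of finite expected size. In the remaining rounds, a suboptimal arm is explored only while both its pull count and its duel count are below fixed caps. A biased coin decides which count grows, and Wald's identity gives the smaller of the two costs.

\subsection{Algorithm Design of \deco}\label{sec:alg}

Algorithm~\ref{alg} is Algorithm~2 of \citet{wang2025} in lighter notation, with the same time indices in the updates. Our $\cD_t,\cR_t,d_t,r_t,e_t,o_t$ are their $\hat\cK^{\duel}_t,\hat\cK^{\rew}_t,\hat k^{\duel}_t,\hat k^{\rew}_t,k_t^{\mathrm{exp}},k_t^{\mathrm{duel}}$. The two sets that they add to $\mathcal B$ both equal $\cC_t\setminus\mathcal E$. The input $f=f(K)\ge0$ is arbitrary, and ties are broken by any fixed rule. Put
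\[
g_t=\log t+f,\qquad \beta=\frac{\alpha^2}{\alpha^2+(1-\alpha)^2}.
\]

\begin{algorithm}[ht]
\caption{\deco \citep{wang2025}}\label{alg}
\begin{algorithmic}[1]
\STATE Warm-up: in $K(K-1)$ rounds, duel every ordered pair of distinct arms and pull the arms cyclically
\STATE $\mathcal E\gets\cK$, $\mathcal B\gets\emptyset$; all indices $I^{\rew}_{k,t},I^{\duel}_{k,t}$ start at $0$
\FOR{each later round $t$}
\STATE $\cD_t\gets\{k:I^{\rew}_{k,t}\le g_t\}$ and $d_t\gets\argmin_{k\in\cD_t}I^{\duel}_{k,t}$
\STATE $\cR_t\gets\{k:I^{\duel}_{k,t}-I^{\duel}_{d_t,t}\le g_t\}$, $r_t\gets\argmax_{k\in\cR_t}\hat\mu_{k,t}$ and $m_t\gets\hat\mu_{r_t,t}$
\STATE Remove the next arm $e_t$ from $\mathcal E$, and set $\cO_t\gets\{\ell\in\cD_t\setminus\{e_t\}:\hat\nu_{e_t,\ell,t}\le\frac12\}$
\STATE $o_t\gets d_t$ if $d_t\in\cO_t$ or $\cO_t=\emptyset$; otherwise $o_t\gets\argmin_{\ell\in\cO_t}\hat\nu_{e_t,\ell,t}$
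\STATE Toss a coin. With probability $1-\beta$, pull $e_t$ and duel $(r_t,r_t)$ (a \emph{reward round}). Otherwise pull $d_t$ and duel $(e_t,o_t)$ (a \emph{duel round})
\STATE $\cC_t\gets\cD_t\cap\cR_t$ and $\mathcal B\gets\mathcal B\cup(\cC_t\setminus\mathcal E)$; if $\mathcal E=\emptyset$, then $\mathcal E\gets\mathcal B$ and $\mathcal B\gets\emptyset$
\STATE $I^{\rew}_{k,t+1}\gets N_{k,t}\kl(\hat\mu_{k,t},m_t)$ for all $k$
\STATE $I^{\duel}_{k,t+1}\gets\sum_{\ell\in\cD_t:\,\hat\nu_{k,\ell,t}<1/2}M_{k,\ell,t}\kl(\hat\nu_{k,\ell,t},\frac12)$ for all $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the arms in $\cC_t$ \emph{candidates}, and say that $e_t$ is \emph{explored}. Note that $r_t\in\cD_{t+1}$, and that $d_t\in\cC_t$, so $\mathcal E$ is always refilled. One pass through $\mathcal E$ takes at most $K$ rounds, and the first pass ends in round $K^2$. Hence:
\begin{itemize}
\item[(Q1)] If $k\in\cC_t$, then $e_s=k$ for some $s\in(t,t+2K]$.
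\item[(Q2)] If $e_t=k$ and $t>K^2$, then $k\in\cC_s$ for some $s\in[t-2K,t)$.
\end{itemize}

\subsection{Regret Analysis of \deco}\label{sec:results}

For $\alpha\in(0,1)$ and $k\ne1$, let
$\Gamma_k=\max\{\kl(\mu_k,\mu_1)/\alpha^2,\ \kl(\nu_{k,1},\frac12)/(1-\alpha)^2\}$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$. There are a constant $c$ depending on the instance, and a constant $C$ depending on the instance and $\alpha$, such that for all $T\ge1$, $f\ge0$ and $\epsilon\in(0,1]$,
\begin{equation}\label{eq:main}
\E[R_T]\le(1+\epsilon)\sum_{k\ne1}\Big(\frac{\Delta_k^{\rew}}{\alpha}+\frac{\Delta_k^{\duel}}{2(1-\alpha)}\Big)\frac{\log T+f}{\Gamma_k}+C\big(K^2+\epsilon^{-2}+e^{cK-f}\big).
\end{equation}
For $\alpha=0$, we have $\E[R_T]\le C(K^2+e^{cK-f})$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The original statement follows at once.

\begin{corollary}[Theorem 4.1 of \citealp{wang2025}]\label{cor:source}
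For $\alpha\in(0,1)$ and $\epsilon\in(0,1]$,
\[
\E[R_T]\le\sum_{k\ne1}\Big(\frac{\Delta_k^{\rew}}{\alpha}+\frac{\Delta_k^{\duel}}{1-\alpha}\Big)\frac{(1+\epsilon)\log T+f}{\Gamma_k}+O(K^2)+O(\epsilon^{-2})+O(e^{cK-f}).
\]
Moreover, for every $f$, and in particular for $f=cK^{1+\xi}$,
\[
\limsup_{T\to\infty}\frac{\E[R_T]}{\log T}\le\sum_{k\ne1}\frac{1}{\max\{\Delta_k^{\rew}/\alpha,\ \Delta_k^{\duel}/(1-\alpha)\}}.
\]
\end{corollary}

\begin{proof}
Write $u_k=\Delta_k^{\rew}/\alpha$ and $v_k=\Delta_k^{\duel}/(1-\alpha)$. Apply \eqref{eq:main} with a fixed $\epsilon_0\in(0,1]$ such that $(1+\epsilon_0)(u_k+v_k/2)\le u_k+v_k$ for all $k\neq1$. This gives the first bound, even without the factor $1+\epsilon$. Pinsker's inequality $\kl(p,q)\ge2(p-q)^2$ gives $\Gamma_k\ge2\max\{u_k,v_k\}^2$, and hence the second.
\end{proof}

\textbf{The constants.} Our constants do not depend on $T$, $\epsilon$ or $f$. Like those hidden in the original statement, they depend on the instance, $K$ included. Inequality~\eqref{eq:explicit} makes them explicit, and the value it gives for $C$ is exponential in $K$. The extra factor $\frac12$ in \eqref{eq:main} comes from the definition of the dueling regret.\footnote{The lower bound in Theorem~2.3 of \citet{wang2025} omits the same factor. It must be restored there before the leading constants are compared.}

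\textbf{The weight $\alpha=1$.} The leading term vanishes as $\alpha\to1$, and \citet{wang2025} conclude that the regret is bounded at $\alpha=1$. At this weight, however, exploring an arm does not pull it, so an overestimated reward mean can survive for a long time.

\begin{proposition}\label{prop:one}
Let $\alpha=1$ and $f\ge0$.
\begin{itemize}
\item[(a)] There is a three-arm instance on which \deco has $\E[R_T]\to\infty$.
\item[(b)] If the algorithm sets $\cD_t=\cK$ in every round, then $\E[R_T]\le O(K^2)+e^{cK-f}$ on every instance.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:one}, and Theorem~\ref{thm:main} does not depend on it. For fixed $T$, the expected regret is continuous in $\alpha$. Part (a) therefore also shows that no proof can make $C$ independent of $\alpha$.

\section{Conclusion}

This paper proves the regret bound of \deco by counting the rounds in which an unsettled estimate matters. The bound holds for every weight $\alpha<1$, while $\alpha=1$ requires a change to the algorithm. We leave open whether $C$ can be made polynomial in $K$.

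\appendix

\section{Related Works}\label{app:related}

\textbf{Bandits with both kinds of feedback.} The model, the algorithm, the coin bias $\beta$ and the form of the bound are due to \citet{wang2025}. We also keep their overall plan of first controlling the two leaders and then counting explorations. Later work studies hybrid feedback in generalized linear models \citep{zeng2026,zou2026}. Bounded regret from free observations, as at $\alpha=0$, appears earlier in \citet{degenne2018}.

\textbf{Minimum empirical divergence.} The exploration queue, and the principle that a misestimated candidate is soon sampled, come from \citet{honda2010}. The opponent rule, its use in correcting the duels of the best arm, and the term $e^{cK-f}$ come from \citet{komiyama2015}.

\textbf{Standard tools.} Pre-drawn outcomes are a textbook device. So is a random time after which the optimal arm passes its test; see the KL-UCB analysis in \citet[Chapter~10]{lattimore2020}. Lemma~\ref{lem:coin} combines a standard maximal inequality with the method of types \citep[Chapter~11]{cover2006}, and we claim no novelty for it. Our contribution is the counting argument for the two coupled tests, together with the counterexample.

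\section{Proof of the Upper Bound (Theorem~\ref{thm:main})}\label{app:proof}

We use two classical inequalities. A Bernoulli($p$) variable $X$ satisfies $\E e^{\lambda(X-p)}\le e^{\lambda^2/8}$ for all real $\lambda$ \citep{hoeffding1963}. A nonnegative supermartingale started at $1$ ever reaches $z>0$ with probability at most $1/z$ \citep{ville1939}.

\begin{lemma}\label{lem:coin}
Let $\hat p_n$ be the running means of an i.i.d.\ Bernoulli$(p)$ sequence, with $p\in(0,1)$. For $\delta>0$ and $q\in(0,1)\setminus\{p\}$, put
\[
L=\sup\{n:|\hat p_n-p|\ge\delta\},\qquad
W=\sup\{n\kl(\hat p_n,q):q\text{ lies between }\hat p_n\text{ and }p\},
\]
where $\sup\emptyset=0$. Then $\E L\le\delta^{-2}$ and $\E e^W\le(1-e^{-\kl(q,p)})^{-2}$.
\end{lemma}

\begin{proof}
The two processes $\exp(\pm4\delta n(\hat p_n-p)-2n\delta^2)$ are supermartingales. If $L\ge j$, one of them reaches $e^{2j\delta^2}$. Hence $\E L\le\sum_{j\ge1}2e^{-2j\delta^2}\le\delta^{-2}$.

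The mean $\hat p_n$ takes each of its $n+1$ values $y$ with probability at most $e^{-n\kl(y,p)}$, since this is the likelihood ratio against Bernoulli($y$) sampling. The function $y\mapsto\kl(y,p)-\kl(y,q)$ is affine, negative at $p$, and equal to $\kl(q,p)$ at $q$. It is therefore at least $\kl(q,p)$ when $q$ lies between $y$ and $p$. Bounding the supremum by a sum gives $\E e^W\le\sum_{n\ge0}(n+1)e^{-n\kl(q,p)}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x=(\mu_1+\mu_2)/2$. Choose a positive $\delta_0<\min\{\mu_1-x,\,1-\mu_1,\,\min_{k\ne1}\Delta^{\duel}_k\}$ so small that
\begin{equation}\label{eq:delta}
\kl(\mu_1-\delta,\mu_1+\delta)\le\kl(\mu_1-\delta,x)\qquad\text{for all }\delta\in(0,\delta_0],
\end{equation}
and fix such a $\delta$. Draw the outcome sequence of every arm and every pair in advance. Apply Lemma~\ref{lem:coin} to each arm $k$ with $q=x$, and to each pair $(1,k)$, $k\ne1$, with $q=\frac12$. Call the resulting last times $L_k$ and $L_{1,k}$, and let $Z$ be the sum of the $2K-1$ variables $W$. By independence, $\E e^Z\le e^{cK}$ for a constant $c$ depending only on the instance.

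Arm $k$ is \emph{settled} in round $t$ if $N_{k,t}>L_k$, and pair $(1,k)$ is settled if $M_{1,k,t}>L_{1,k}$. A settled estimate is within $\delta$ of the truth. In particular, a settled arm $k$ has $\hat\mu_{k,t}>x$ exactly when $k=1$, and a settled pair has $\hat\nu_{1,k,t}>\frac12$.

If events $A_t$, indexed by the rounds after the warm-up, are determined by the outcome sequences and the coins before round $t$, then independence of the next coin gives Wald's identities
\begin{equation}\label{eq:wald}
\E\,\#\{\text{reward rounds }t:A_t\}=(1-\beta)\sum_t\P(A_t),\quad
\E\,\#\{\text{duel rounds }t:A_t\}=\beta\sum_t\P(A_t).
\end{equation}

\textbf{Step 1. Count the dirty rounds.} Call round $t$ \emph{dirty} if
\begin{itemize}
\item[(a)] $t\le K^2$ or $g_t<Z$; or
\item[(b)] an unsettled arm is pulled, or an unsettled pair $(1,k)$ is dueled; or
\item[(c)] an unsettled arm is a candidate.
\end{itemize}
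Other rounds are \emph{clean}. There are at most $K^2+e^{Z-f}$ rounds of type (a), and at most $\sum_kL_k+\sum_{k\ne1}L_{1,k}$ further rounds of type (b).

For type (c), charge the round to the next exploration of the unsettled candidate $k$. By (Q1), each exploration is charged at most $2K$ times. All but one of the charged explorations of $k$ occur while $k$ is unsettled. At most $L_k$ explorations of the unsettled arm $k$ are reward rounds, so by \eqref{eq:wald} it is explored while unsettled at most $\delta^{-2}/(1-\beta)$ times in expectation. Adding the three types,
\begin{equation}\label{eq:dirty}
\E\,\#\{\text{dirty rounds}\}\le B:=K^2+e^{cK-f}+\frac{5K^2}{(1-\beta)\delta^2}.
\end{equation}

Clean rounds have two useful properties. First, $I^{\duel}_{1,s}\le Z\le g_s$ in a clean round $s$, so $1\in\cR_s$ and $m_s\ge\hat\mu_{1,s}$. Second, on an interval of clean rounds, each arm and each pair $(1,k)$ is either settled throughout, or unsettled with frozen statistics.

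\medskip
\textbf{Step 2. Identify the reward leader.} We claim:
\begin{equation}\label{eq:leader}
\text{if rounds }t-K,\dots,t+1\text{ are clean, then }r_t=1\text{ and arm }1\text{ is settled.}
\end{equation}
Let $s\in[t-K,t]$. If $r_s=1$, then $I^{\rew}_{1,s+1}=0$. If $m_s\le x$, then $\hat\mu_{1,s}\le m_s\le x$, so $I^{\rew}_{1,s+1}\le N_{1,s}\kl(\hat\mu_{1,s},x)\le Z$. In either case arm $1$ is a candidate in the clean round $s+1$. It is therefore settled, and $m_s\ge\hat\mu_{1,s}>x$. Thus $m_s>x$ for every such $s$, and $r_s$ is settled exactly when $r_s=1$.

Now suppose that $k=r_s\ne1$ for some $s\in(t-K,t]$. Arm $k$ is unsettled, so it is not a candidate, and hence $k\notin\cD_s$. Its statistics are frozen, so
\[
N_{k,s}\kl(m_s,m_{s-1})=I^{\rew}_{k,s}>g_s\ge Z\ge N_{k,s}\kl(m_s,x).
\]
Since $m_{s-1}>x$, this forces $m_{s-1}>m_s$. It also forces $r_{s-1}\ne1$. Otherwise arm $1$ is settled, so $\mu_1-\delta<m_s<m_{s-1}<\mu_1+\delta$, and \eqref{eq:delta} gives $\kl(m_s,m_{s-1})\le\kl(m_s,x)$.

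So if $r_t\ne1$, then $r_t,r_{t-1},\dots,r_{t-K}$ are unsettled arms with strictly increasing frozen means. There are not $K+1$ distinct arms, which proves \eqref{eq:leader}.

If $\alpha=0$, then $\beta=0$, and after the warm-up only rounds with $r_t\ne1$ cost anything. Hence $\E[R_T]\le(K+2)B$, and taking $\delta=\delta_0$ finishes this case. From now on, $0<\beta<1$.

\medskip
\textbf{Step 3. Count the misleading rounds.} Call a round $t>K^2$ \emph{misleading} if $\hat\nu_{1,\ell,t}\le\frac12$ for some $\ell\in\cD_{t+1}\setminus\{1\}$. The observations before round $t$ determine this event, because they determine $\cD_{t+1}$. Let $G_t$ be the event that $t,\dots,t+2K+1$ are all duel rounds, in which every pull of arm $1$ pays $0$ and every other pull pays $1$. Given the observations before round $t$, it has probability at least
\[
\rho:=\big(\beta\min\{1-\mu_1,\mu_K\}\big)^{2K+2}.
\]
We claim that if $t$ is misleading and $G_t$ occurs, then some round in $[t-K,t+2K+1]$ is dirty.

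Suppose not, and let $\ell$ be as in the definition. For $s\in[t,t+2K]$, \eqref{eq:leader} gives $m_s=\hat\mu_{1,s}\in(x,1)$. If arm $\ell$ has $S$ successes and $F$ failures before round $s$, put
\[
U_s=\max_{0\le y\le m_s}\Big(S\log\frac y{m_s}+F\log\frac{1-y}{1-m_s}\Big)
=N_{\ell,s}\kl(\hat\mu_{\ell,s},m_s)\,\mathbf 1\{\hat\mu_{\ell,s}<m_s\}.
\]
Then $\ell\in\cD_{s+1}$ exactly when $U_s\le g_{s+1}$, because $\hat\mu_{\ell,s}\ge m_s>x$ implies $I^{\rew}_{\ell,s+1}\le Z$. The first expression shows that a success of $\ell$ cannot increase $U_s$. The second shows that lowering $m_s$ cannot increase it. So on $G_t$, arm $\ell$ stays in $\cD_{t+1},\dots,\cD_{t+2K+1}$. The pair $(1,\ell)$ is unsettled, so its estimate stays at most $\frac12$.

Arm $1$ is a candidate in round $t+1$. By (Q1) it is explored in some round $s\in(t+1,t+2K+1]$, which is a duel round. Since $\ell\in\cO_s$, the opponent belongs to $\cO_s$. An unsettled pair is therefore dueled, and round $s$ is dirty. This proves the claim.

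Each dirty round lies in at most $3K+2\le4K$ of these intervals. Summing over $t$ gives
\begin{equation}\label{eq:mislead}
\rho\;\E\,\#\{\text{misleading rounds}\}\le4KB.
\end{equation}

\medskip
\textbf{Step 4. Bound the regret.} Call a round $t\le T$ \emph{regular} if no round within distance $4K$ of it is dirty or misleading. By \eqref{eq:dirty} and \eqref{eq:mislead}, the other rounds cost at most $(8K+1)(1+4K/\rho)B$ in expectation.

Let $t$ be regular and $s\in[t-2K,t]$. By \eqref{eq:leader}, $r_{s-2}=r_{s-1}=r_s=1$, so $1\in\cD_{s-1}\cap\cD_s$. Every other arm $\ell\in\cD_{s-1}\cup\cD_s$ has $\hat\nu_{1,\ell}>\frac12$ in round $s-2$ or $s-1$, as these are not misleading. The pair is settled or frozen, so this holds throughout the clean interval. Hence $I^{\duel}_{1,s}=0<I^{\duel}_{\ell,s}$, and $d_s=1$.

If $e_t=1$, then $\cO_t=\emptyset$, and round $t$ costs nothing. If $e_t=k\ne1$, use (Q2) to choose $s\in[t-2K,t)$ with $k\in\cC_s$. Then $k$ is settled. Also $1\in\cO_t$, so $o_t=1$. Put
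\[
a_k=\kl(\mu_k+\delta,\mu_1-\delta),\qquad b_k=\kl(\nu_{k,1}+\delta,\tfrac12),\qquad h=2K+1.
\]
From $k\in\cD_s$ we get $N_{k,s-1}a_k\le g_T$. From $k\in\cR_s$ we get $M_{1,k,s-1}b_k\le g_T$, unless $M_{1,k,s-1}\le L_{1,k}$. Every regular round that costs anything therefore satisfies, for some $k\ne1$, the event
\[
A_{k,t}=\Big\{e_t=k,\ \ r_t=d_t=o_t=1,\ \ N_{k,t}\le\frac{g_T}{a_k}+h,\ \ M_{1,k,t}\le\frac{g_T}{b_k}+L_{1,k}+h\Big\}.
\]
This event is determined by the outcome sequences and the earlier coins. On it, a reward round increases $N_{k,t}$ and a duel round increases $M_{1,k,t}$. Both counts are positive after the warm-up. So by \eqref{eq:wald}, the sum $n_k=\sum_{K^2<t\le T}\P(A_{k,t})$ satisfies
\[
(1-\beta)\,n_k\le\frac{g_T}{a_k}+h
\qquad\text{and}\qquad
\beta\,n_k\le\frac{g_T}{b_k}+\delta^{-2}+h.
\]
Given $A_{k,t}$, round $t$ has expected cost $w_k=\alpha(1-\beta)\Delta_k^{\rew}+\frac12(1-\alpha)\beta\Delta_k^{\duel}\le1$. Therefore
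\begin{equation}\label{eq:explicit}
\E[R_T]\le\sum_{k\ne1}\frac{w_k\,g_T}{\max\{(1-\beta)a_k,\ \beta b_k\}}
+\frac{K(\delta^{-2}+h)}{\min\{\beta,1-\beta\}}+(8K+1)\Big(1+\frac{4K}{\rho}\Big)B.
\end{equation}

Finally, $1/a_k$ and $1/b_k$ are Lipschitz functions of $\delta\in[0,\delta_0]$. Taking $\delta=\kappa\epsilon$, with $\kappa\le\delta_0$ a small constant of the instance, puts them within a factor $1+\epsilon$ of their values at $\delta=0$. Dividing the numerator and denominator of each summand by $\alpha^2(1-\beta)=(1-\alpha)^2\beta$ then turns \eqref{eq:explicit} into \eqref{eq:main}.
\end{proof}

\section{Proofs for the Weight $\alpha=1$ (Proposition~\ref{prop:one})}\label{app:one}

Here every round after the warm-up is a duel round, so the pulled arm is $d_t$.

\begin{proof}[Proof of Proposition~\ref{prop:one}(a)]
Take $K=3$, $\mu_2=0.2$, $\mu_3=0.1$, and $\nu_{k,\ell}=0.9$ for $k<\ell$. Let $Y$ be the total number of pulls of arms $2$ and $3$ in the infinite run. Let $V(u)=\E Y$ when $\mu_1=u\in(0.4,0.6)$. By monotone convergence, it suffices to find $u$ with $V(u)=\infty$.

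The function $V$ is a supremum of polynomials, so each set $\{V>n\}$ is open. By Baire's theorem, countably many dense open subsets of an interval have a common point. It thus suffices to show that $V$ is unbounded on every subinterval $(a,b)$.

Call the duel estimates \emph{correct} if $\hat\nu_{k,\ell}>\frac12$ for all $k<\ell$. As long as they are correct:
\begin{itemize}
\item[(F1)] $I^{\duel}_{1,t}=0$, so $1\in\cR_t$; and $d_t=1$ whenever $1\in\cD_{t-1}\cap\cD_t$.
\item[(F2)] If $d_t=1$, then $o_t=1$.
\end{itemize}

\textbf{Step 1. Freeze the estimate of arm $3$ inside $(a,b)$.} We prescribe a run. In each pair, the better arm wins twice and then alternately loses and wins. The duel estimates are correct and the indices $I^{\duel}$ are bounded, so $\cR_t=\cK$ for large $t$. Arm $2$ always pays $0$. Arm $3$ follows a sequence that begins with $0,1$ and whose running means converge to a point of $(a,b)$.

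At first arm $1$ pays $0$. For large $t$ we then have $m_t=\hat\mu_{3,t}$, which is bounded away from $0$ and $1$. Arms $1$ and $2$ belong to $\cD_t$ only while they have $O(\log t)$ pulls, so the pulls of arm $3$ grow without bound. Wait until its running means have entered $(a,b)$ for good, and from then on let arm $1$ pay $1$.

Arm $1$ is pulled infinitely often, since otherwise $I^{\rew}_{1,t}$ is bounded and (F1) gives a contradiction. So eventually $\hat\mu_{1,t}>b$ and $r_t=d_t=1$ in every round. Let $y\in(a,b)$ be the final estimate of arm $3$, and let $y'>y$ be the value it would take after one more success.

\textbf{Step 2. Delay the effect of this estimate.} Stop the prescription at a late round $t_0$. Let $\Omega_1$ be the event that the rewards of arm $1$ have the prescribed prefix, and that from the end of the prefix onward their partial sums satisfy
\[
S_j\ge jy-\sqrt{y(1-y)\,j\log j}.
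\]
The surplus $S_j-jy$ at the end of the prefix tends to infinity with $t_0$. By the law of the iterated logarithm, a centered Bernoulli walk is almost surely $o(\sqrt{j\log j})$. We can therefore fix $t_0$ so that $\Omega_1$ has positive probability when $\mu_1=y$.

Let $\Omega_2$ be the event that the other sequences have their prescribed prefixes, the duel estimates stay correct forever, and the next two rewards of arm $3$ are $1$. It has positive probability, because a random walk with positive drift has a positive chance of never falling below its start. Let $\pi>0$ be the probability of $\Omega_1\cap\Omega_2$ when $\mu_1=y$.

On this event only arm $1$ is pulled from round $t_0$ on. Indeed, the inequality $\kl(z,y)\le(z-y)^2/(y(1-y))$ gives inductively $I^{\rew}_{1,t+1}\le\log N_{1,t}\le g_{t+1}$, and (F1) applies. Up to a given round $t_1$, this uses only finitely many rewards of arm $1$. By continuity, those finitely many conditions and $\Omega_2$ have probability at least $\pi/2$ for some $\mu_1=u\in(a,y)$ depending on $t_1$.

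Put $\eta=\min\{0.1,(y'-y)/2\}$, and apply Lemma~\ref{lem:coin} with $\delta=\eta$ and Markov's inequality. For all large $t_1$, the following then hold together with probability at least $\pi/4$ under $\mu_1=u$:
\begin{itemize}
\item the run begins as prescribed, and $\Omega_2$ occurs;
\item only arm $1$ is pulled in rounds $t_0,\dots,t_1$;
\item $|\hat\mu_{1,t}-u|<\eta$ for $t\ge t_1$, and the running means of arm $1$ converge to $u$.
\end{itemize}

\textbf{Step 3. Show that a late correction is expensive.} Fix $n$. We show that $Y>n$ on this event once $t_1$ is large enough. This gives $V(u)\ge n\pi/4$ and finishes the proof, since $\pi$ does not depend on $n$.

Suppose that $Y\le n$. Then $N_{2,t},N_{3,t}\le n$ and $N_{1,t}\ge t-1-n$, and (F2) gives $M_{2,3,t}\le n+2$. Arms $2$ and $3$ have each paid a zero, so $0.3\le m_t\le\max\{0.7,1-1/n\}$ for $t\ge t_1$. Thus $I^{\rew}_{2,t+1}$ is bounded in terms of $n$, and for large $t_1$ we have $2\in\cD_t$ for all $t>t_1$. For large $t_1$ and all $t\ge t_1+2$ we obtain:
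\begin{itemize}
\item[(i)] If $1\notin\cD_t$, then $3\in\cR_{t+1}$, because $I^{\duel}_{3,t+1}\le(n+2)\log2$.
\item[(ii)] If $3\in\cR_t$ and $\hat\mu_{3,t}\ge y'$, then $1\notin\cD_{t+1}$, because $I^{\rew}_{1,t+1}\ge(t-1-n)\kl(\frac{y+y'}2,y')$.
\item[(iii)] If $d_t=3$, then $1\in\cD_{t-1}\setminus\cD_t$. Indeed, $I^{\duel}_{3,t}>0=I^{\duel}_{1,t}$, and $I^{\duel}_{2,t}=0$ when $1\notin\cD_{t-1}$.
\end{itemize}

Since $Y$ is finite, $d_t=1$ for all large $t$. Also $3\in\cR_t$ infinitely often. Otherwise, by (Q2) and (F2), arm $3$ would take part in finitely many duels, and its bounded index would put it back in $\cR_t$.

If arm $3$ were pulled at most twice after $t_1$, its estimate would stay at least $y>u=\lim_t\hat\mu_{1,t}$. Every sufficiently late round with $3\in\cR_t$ would then give $1\notin\cD_{t+1}$, which is impossible. So its second and third pulls after $t_1$ occur, say in rounds $s<s'$, and $\hat\mu_{3,t}\ge y'$ on $[s,s']$.

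By (iii), $1\notin\cD_s$. Since $3=d_s\in\cR_s$, (ii) gives $1\notin\cD_{s+1}$. By (i) and (ii), $1\notin\cD_t$ implies $1\notin\cD_{t+2}$ for $t\in[s,s')$. Hence $1\notin\cD_{s'-1}$, which contradicts (iii) in round $s'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}(b)]
Use the notation of Appendix~\ref{app:proof} with $\delta=\delta_0$, and consider a round $t$ after the warm-up with $g_t\ge Z$. If $\hat\nu_{1,\ell,t}>\frac12$ for all $\ell\ne1$, then $d_{t+1}=1$, and round $t+1$ costs nothing.

Otherwise, take $\ell\neq1$ with $\hat\nu_{1,\ell,t}\le\frac12$. Arm $1$ is a candidate, so it is explored in some round $s\in(t,t+2K]$. Either the pair $(1,\ell)$ is dueled during $[t,s)$, or $\cO_s\ne\emptyset$. In both cases an unsettled pair is dueled during $[t,t+2K]$. There are thus at most $(2K+1)\sum_{\ell\ne1}L_{1,\ell}$ such rounds $t$, and
\[
\E[R_T]\le K^2+e^{cK-f}+3K^2\delta_0^{-2}.\qedhere
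\]
\end{proof}

\end{document}
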